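# Sharp Memory–Accuracy Tradeoff for Errors-in-Variables Identification of Discrete-Time MIMO Linear Systems under Periodic Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic excitation resolves the errors-in-variables (EIV) problem because different periods can be compared. An online algorithm can compare them only through its memory, and this paper determines how much memory is needed. An algorithm with $S$ bits makes $P$ passes over $N$ samples, covering at least two periods of an unknown persistently exciting input with bounded power and known, sufficiently large period $T$. For a compact class of stable plants with Gaussian white noises, and $S$ at least a constant multiple of $\log N$, the results are as follows:

1) the transfer function and the noise autocovariances can be estimated with mean-square error of order $N^{-1}\max\{1,T/(PS)\}$;
2) no algorithm improves this order in the worst case, provided the class contains a neighbourhood of a nonzero strictly proper plant with positive definite noise covariances;
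3) if the input noise covariance is known, one pass and $O(\log N)$ bits give order $1/N$.

The bounds match up to constants. The lower bound rests on a dimension-free Fisher information inequality, proved by continuing a Gaussian channel to complex parameters.

## 1. Introduction

When both the input and the output of a plant are measured in noise, the plant need not be identifiable [2, 3]. A standard remedy is to repeat the excitation [4, 5].

The starting point of this paper is the **discrete-cISSIM** method of You, Huang and Zhang [1], which identifies an EIV plant and its noise statistics from a periodic excitation of arbitrary shape. Its online version stores Fourier coefficients at $q$ selected frequencies, while its covariance estimator uses all frequencies. In the experiments of [1], a reduced frequency set loses almost no accuracy. This suggests a question: *how much of a period must any identification algorithm remember?*

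Two lines of work are related. *Streaming methods* include algorithms for linear systems [6] and memory lower bounds for regression with independent samples [7]. They do not involve an unknown repeated signal.

*Communication lower bounds* are closer. Hadar, Liu, Polyanskiy and Shayevitz [8] showed that two parties exchanging $b$ bits can estimate a Gaussian correlation with mean-square error of order $1/b$ and no better, and found the exact global constant. This corresponds to two periods of a scalar signal. Many periods cannot be merged into two parties, because a party holding two periods can solve the problem alone. The many-party bounds of [9] control Fisher information through the size of a party's score. They give no gain here, where the score of one period has variance of order $T$ in a single direction.

To the best of my knowledge, the memory cost of periodic EIV identification has not been determined before. The **highlights** are as follows, under the assumptions of Section 2:

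- an information inequality for any number of periods and passes, with constants independent of the dimensions (Theorem 1);
- matching upper and lower bounds for the identification error (Theorems 2 and 3);
- a proof that the cost disappears when the input noise covariance is known (Theorem 2);
- the sharp dependence on the number of channels when that covariance is estimated from the input record (Theorem 4).

Section 2 states the problem and Section 3 develops the information inequality. Section 4 gives the algorithms, and Section 5 analyses their accuracy and optimality. Section 6 gives an example and Section 7 concludes.

**Notations**: The imaginary unit is $\mathrm j$. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the $H_\infty$ norm $\|\cdot\|_\infty$. A semicolon stacks vectors or matrices. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mathcal M,\alpha,\beta$ below.

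## 2. Problem Formulation

As in [1], the plant is

$$
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k^{\rm m}=Cx_k+Du_k+\nu_k,\qquad u_k^{\rm m}=u_k+\tau_k,
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y^{\rm m}_k\in\mathbb R^p$. The noises are mutually independent, zero-mean, Gaussian and white, with covariances $\Sigma_\omega,\Sigma_\nu,\Sigma_\tau$. The record consists of $s_k^{\rm m}=(u_k^{\rm m};y_k^{\rm m})$ for $0\le k<N=KT$, where $K\ge2$.

Write $G(z)=C(zI-A)^{-1}B+D$. The stationary autocovariances of the output disturbance are

$$
\Xi^0=C\Pi C^T+\Sigma_\nu,\qquad \Xi^l=CA^l\Pi C^T\ \ (l\ge1),\qquad \Pi=A\Pi A^T+\Sigma_\omega .
$$

**Assumption 1.** The model $(A,B,C,D,\Sigma_\omega,\Sigma_\nu,\Sigma_\tau,x_0)$ belongs to a known compact set $\mathcal M$ on which $A$ is Schur stable.

**Assumption 2.** The unknown deterministic input has known period $T\ge4n$. With $R_u(l)=T^{-1}\sum_{k=0}^{T-1}u_ku_{k-l}^T$ and known constants $0<\alpha<1<\beta$,

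$$
\alpha I\preceq[R_u(i-j)]_{i,j=0}^{2n}\preceq\beta I. \tag{1}
$$

Minimality is not assumed, so $n$ is only an upper bound on the order. The next assumption is used only for the lower bound.

**Assumption 3.** $\mathcal M$ contains a model with $D=0$, $G\ne0$ and $\Sigma_\omega,\Sigma_\nu,\Sigma_\tau\succ0$, together with all its sufficiently small perturbations in $B,\Sigma_\omega,\Sigma_\tau$.

A **$(P,S)$-identifier** reads the record $P$ times in chronological order and keeps a state in $\{0,1\}^S$. Each update is an arbitrary measurable function of the state, the current sample, the time, the pass number and an independent random seed. The estimate is a function of the final state and the seed. Its error is

$$
\ell=\|\hat G-G\|_\infty+\sup_{l\ge0}\|\hat\Xi^l-\Xi^l\|+\|\hat\Sigma_\tau-\Sigma_\tau\|.
$$

Using $\Xi^l$ avoids both a choice of state coordinates and the strong detectability condition of [1].

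**Problem 1.** Determine the order of $\mathcal R=\inf\sup\mathbb E\,\ell^2$, where the infimum is over $(P,S)$-identifiers and the supremum is over models and inputs satisfying Assumptions 1 and 2.

## 3. Information Carried between Periods

### 3.1. Repetition Model

Let $a$ be a real matrix with $\|a\|<1$, and let $w$ be a standard Gaussian vector. Given $w$, let

$$
Z_1,\dots,Z_K\ \text{ be independent with law }\ \mathcal N(aw,\ I-aa^T). \tag{2}
$$

Each block $Z_j$ alone is standard Gaussian for every $a$. Information about $a$ therefore lies only in the dependence between blocks.

Define $\Gamma_af(w)=\mathbb E[f(Z_1)\mid w]$. For a polynomial $f$,

$$
\Gamma_af(w)=\mathbb E_{w',\xi}\,f\big(a(w+\mathrm jw')+\xi\big), \tag{3}
$$

where $w',\xi$ are independent standard Gaussian vectors. Indeed, $\xi$ has the law of $aw''+(I-aa^T)^{1/2}\xi'$, and every nonconstant monomial in $w''+\mathrm jw'$ has mean zero. Formula (3) defines $\Gamma_af$ for complex $a$ as well.

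Consider arrays $x$ indexed by $(i_1,o_1,\dots,i_P,o_P)$, each index ranging over $\{0,1\}^S$. The indices will be the states entering and leaving a block in each pass. Put

$$
\|x\|_\diamond=\max_{i_1}\sum_{o_1}\cdots\max_{i_P}\sum_{o_P}|x[i_1,o_1,\dots,i_P,o_P]|.
$$

For $\kappa\ge2$ and $\kappa'=\kappa/(\kappa-1)$, define $\|x\|_{(\kappa)}$ by replacing each maximum by an $\ell^\kappa$ norm and each sum by an $\ell^{\kappa'}$ norm. Hölder's inequality gives

$$
\|x\|_\diamond\le2^{PS/\kappa}\|x\|_{(\kappa)}. \tag{4}
$$

**Lemma 1.** If $\|\operatorname{Re}a\|+\sqrt{\kappa-1}\,\|\operatorname{Im}a\|\le1$, then every array-valued polynomial $f$ satisfies

$$
\mathbb E\|\Gamma_af(w)\|_{(\kappa)}^\kappa\le\mathbb E\|f(\xi)\|_{(\kappa)}^\kappa .
$$

*Proof.* See Appendix A. ∎

The proof uses Janson's heat-flow method for complex hypercontractivity [10]. See [11] for a recent treatment and [12] for related vector-valued results. Real hypercontractivity has been used for correlation testing in [13].

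### 3.2. Information Inequality

**Theorem 1.** Let a machine read the blocks (2) in order, $P$ times. It may perform any randomized computation within a block, but retains only $S\ge1$ bits between blocks. Its transcript is the list of these $KP$ states. For any real matrix $v$, the Fisher information of $(w,\text{seed},\text{transcript})$ at $t=0$ in the family $a+tv$ is at most

$$
\frac{128\,KPS\,\|v\|^2}{(1-\|a\|)^2}.
$$

*Proof.* Condition on the seed and assume $v\neq0$. Let $f_j(z)$ be the array whose entry is 1 if, for every $l$, block $j$ with content $z$ takes state $i_l$ to state $o_l$ in pass $l$, and 0 otherwise. Set

$$
\kappa=2PS,\qquad r=\frac{1-\|a\|}{\sqrt\kappa\,\|v\|},\qquad F_j(t)=\Gamma_{a+tv}f_j(w).
$$

Each entering state has exactly one leaving state, so $\|f_j(z)\|_{(\kappa)}=2^{PS/\kappa}=\sqrt2$.

*Step 1: complex continuation.* For complex $|t|\le r$, the matrix $a+tv$ satisfies the condition of Lemma 1, because $|\operatorname{Re}t|+\sqrt{\kappa-1}\,|\operatorname{Im}t|\le\sqrt\kappa\,|t|$.

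Approximate $f_j$ by polynomials in the Gaussian space $L^\kappa$ with array norm $\|\cdot\|_{(\kappa)}$. By Lemma 1, their images under $\Gamma_{a+tv}$ converge in $L^\kappa$, uniformly for $|t|\le r$. Hence $F_j$ extends to an $L^\kappa$-valued holomorphic function bounded by $\sqrt2$. By Cauchy's estimate, its Taylor coefficients $\gamma_k$ have norm at most $\sqrt2\,r^{-k}$.

The entrywise majorant $M_j=\sum_k|\gamma_k|(r/2)^k$ thus has norm at most $2\sqrt2$, and (4) gives

$$
\mathbb E\|M_j\|_\diamond\le4. \tag{5}
$$

*Step 2: positivity.* For almost every $w$, the Taylor series equals $F_j(t)$ for all rational $|t|\le r/2$, and by continuity for all real $|t|\le r/2$. Entries with $\gamma_0=0$ are probabilities of Lebesgue-null sets, so they vanish identically and can be ignored. Every other entry satisfies

$$
0\le F_j(\pm t)\le\gamma_0\pm\gamma_1t+M_j(2t/r)^2,\qquad0\le t\le r/2.
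$$

As in Glaeser's inequality [14], take $t=(r/2)\sqrt{\gamma_0/M_j}$. This gives, entrywise,

$$
F_j'(0)^2/F_j(0)\le16M_j/r^2. \tag{6}
$$

*Step 3: summation over blocks.* For a transcript $\sigma$, let $\sigma_j$ list the states entering and leaving block $j$. Give each block its own parameter $t_j$. Given $w$, the probability of $\sigma$ is then $\prod_jF_j(t_j)[\sigma_j]$.

These probabilities sum to one for all $t_1,\dots,t_K$. Their mixed derivatives therefore sum to zero, which means that the scores of different blocks are orthogonal (compare [9]). By (6), the Fisher information given $w$ is at most

$$
\frac{16}{r^2}\sum_{j}\sum_\sigma M_j[\sigma_j]\prod_{h\ne j}F_h(0)[\sigma_h].
$$

The inner sum is the expectation, over the blocks other than $j$, of the sum of $M_j[\sigma_j]$ over transcripts consistent with those blocks. Once those blocks are fixed, such a transcript is determined by $o_1,\dots,o_P$. Moreover, $i_1$ is fixed and $i_{l+1}$ is a function of $o_l$. The inner sum is therefore at most $\|M_j\|_\diamond$.

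Averaging over $w$ and using (5) gives $64K/r^2$, which is the stated bound. ∎

**Remark 1.** The machine may learn about $w$ and adapt its later computations to it, and $w$ is revealed in full at the end. Even so, one bit of memory yields only a bounded amount of information per block read.

## 4. Identification Algorithms

The method is a form of bias compensation [3]. It combines short-lag correlations of the whole record with a separate estimate of $\Sigma_\tau$.

### 4.1. Correlation Estimation

**Algorithm 1** (first pass only).

1. Clip each measured entry to $[-N,N]$ and round it to a multiple of $1/N$.
2. Keeping the last $4n$ rounded samples, accumulate

$$
\hat R(l)=\frac1{N-T}\sum_{k=T}^{N-1}s_k^{\rm m}(s_{k-l}^{\rm m})^T,\qquad0\le l\le4n.
$$

### 4.2. Input Noise Estimation

The difference $u_k^{\rm m}-u_{k-T}^{\rm m}$ contains no excitation. Its characteristic function can be estimated from two stored bits per channel, whatever the amplitude of $u_k$. Randomly rounded Fourier features of this kind are known from binary embeddings [15].

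Let $\bar\sigma$ be a known bound on $\|\Sigma_\tau\|$, assume $S\ge4m$, and put $W=\min\{T,\ P\lfloor S/(4m)\rfloor\}$.

**Algorithm 2.**

1. Select $W$ positions in the period and distribute them among the passes, at most $\lfloor S/(4m)\rfloor$ per pass. Group consecutive periods into $\lfloor K/2\rfloor$ disjoint pairs.
2. At each selected time $k$ and for each channel $i$, draw $b_{k,i}\in\{\pm1\pm\mathrm j\}$, independently given the data, with mean $\exp(\mathrm ju_{k,i}^{\rm m})$.
3. In the first period of a pair, store $b_{k,i}$. In the second, form $g_i=\overline{b_{k-T,i}}\,b_{k,i}$, and add $\operatorname{Re}g_i$ and $\operatorname{Re}(g_ig_h)$, $i<h$, to integer counters.
4. Clip the resulting averages to $[e^{-2\bar\sigma},1]$ and call them $\phi_i$ and $\phi_{ih}$. Return the symmetric matrix with

$$
\tilde\Sigma_{ii}=-\log\phi_i,\qquad\tilde\Sigma_{ih}=\tfrac12\log\frac{\phi_i\phi_h}{\phi_{ih}}.
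$$

### 4.3. Parameter Estimation

Call a positive semidefinite matrix measure $\mu$ on the unit circle *admissible* if its moments $R_u(l)=\int z^l\,d\mu$ are real and satisfy (1). The spectral measure of the true input is admissible. A model and an admissible measure determine

$$
R(l)=\int z^l\begin{bmatrix}I\\G\end{bmatrix}d\mu\begin{bmatrix}I\\G\end{bmatrix}^H+\operatorname{diag}(\delta_{l0}\Sigma_\tau,\ \Xi^l). \tag{7}
$$

Their *moment vector* is $(R(0),\dots,R(4n),\Sigma_\tau)$.

**Algorithm 3.** Choose a model in $\mathcal M$ and an admissible measure whose moment vector is nearest, in Euclidean distance, to $(\hat R(0),\dots,\hat R(4n),\tilde\Sigma)$. Return the model.

The minimum exists because $\mathcal M$ is compact and the admissible measures are weak-* compact.

**Remark 2** (memory and computation). Algorithm 1 uses $O(\log N)$ bits. Algorithm 2 uses at most $S/2$ bits for the stored signs and $O(m^2\log N)$ bits for its counters. Both take $O(1)$ operations per sample. Algorithm 3 runs once, over a set that does not depend on $N$ or $T$. No efficient implementation of that last step is claimed.

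## 5. Consistency and Optimality Analysis

### 5.1. Accuracy of the Algorithms

**Lemma 2.** (i) Under Assumptions 1 and 2, the event $\mathcal E$ that Algorithm 1 clips no sample satisfies $\Pr(\mathcal E^c)\lesssim1/N$, and $\mathbb E[\|\hat R(l)-R(l)\|^2\mathbf 1_{\mathcal E}]\lesssim1/N$.

(ii) For every $T$-periodic input, each entry of $\tilde\Sigma$ has mean-square error at most $c/(KW)$, where $c$ depends only on $\bar\sigma$.

*Proof.* See Appendix B. ∎

**Lemma 3.** If two models in $\mathcal M$, with admissible measures, have moment vectors at distance $\varepsilon$, then the error $\ell$ between them is $O(\varepsilon)$.

*Proof.* See Appendix C. ∎

**Theorem 2.** Under Assumptions 1 and 2, there is a constant $c_0$ such that, for $S\ge c_0\log N$, Algorithms 1–3 form a $(P,S)$-identifier with

$$
\mathbb E\,\ell^2\lesssim\frac1N\max\Big\{1,\frac T{PS}\Big\}.
$$

If $\Sigma_\tau$ is known, one pass and $O(\log N)$ bits give $\mathbb E\,\ell^2\lesssim1/N$.

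*Proof.* The memory bound follows from Remark 2. The true model and spectral measure are feasible in Algorithm 3, so the error of the fitted moment vector is at most twice that of the estimated one. Since $\ell$ is bounded on $\mathcal M$, Lemmas 2 and 3 give

$$
\mathbb E\,\ell^2\lesssim\frac1N+\frac1{KW},\qquad W\asymp\min\{T,PS\}.
$$

If $\Sigma_\tau$ is known, omit Algorithm 2 and take $\tilde\Sigma=\Sigma_\tau$. ∎

### 5.2. Lower Bound

**Theorem 3.** Under Assumptions 1 and 3, there are constants $c>0$ and $T_0$ with the following property. For $T\ge T_0$ and every $(P,S)$-identifier, some model in $\mathcal M$ and some input satisfying Assumption 2 give

$$
\Pr\left(\|\hat G-G\|_\infty^2\ge\frac c{K\min\{T,\ P(S+\log K)\}}\right)\ge\frac14.
$$

The same holds with $\Sigma_\tau$ or $\Xi^0$ in place of $G$.

*Proof.* *Step 1: a family of plants.* The family follows the classical gain ambiguity of Gaussian EIV models [2]. Start from the model of Assumption 3. Let $w_0,\dots,w_{T-1}$ be independent standard Gaussian vectors, extended periodically. For $\theta\in[1,1+h_0]$, take

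$$
u_k=\theta w_k,\quad B_\theta=\theta^{-2}B,\quad\Sigma_{\tau,\theta}=\Sigma_\tau+(1-\theta^2)I,\quad\Sigma_{\omega,\theta}=\Sigma_\omega+(1-\theta^{-2})BB^T,
$$

and keep $A,C,\Sigma_\nu,x_0$ fixed. Choose $h_0$ so that these models lie in $\mathcal M$, their covariances are positive definite, and $(1+h_0)^2<\beta$.

Put $\zeta_k=(u_k^{\rm m};\,B_\theta u_k+\omega_k)$ and $H_\theta=(\theta I;\,\theta^{-1}B)$. Given $w$, the $\zeta_k$ are independent, with

$$
\zeta_k\sim\mathcal N(H_\theta w_k,\ \Omega-H_\theta H_\theta^T),\qquad\Omega=H_1H_1^T+\operatorname{diag}(\Sigma_\tau,\Sigma_\omega).
$$

The matrix $\Omega$ does not depend on $\theta$. Stacking $\Omega^{-1/2}\zeta_k$ over each period gives model (2) with $a_\theta=I_T\otimes\Omega^{-1/2}H_\theta$. Uniformly in $T$ and $\theta$, we have $1-\|a_\theta\|\gtrsim1$ and $\|\partial_\theta a_\theta\|\lesssim1$.

*Step 2: the memory of the plant.* The plant state also carries information between periods, so it must be counted. Fix a small constant $\epsilon$ and put $\eta=\epsilon/K$, $L=\sqrt K/\epsilon$. Define a rounded plant, driven by the same $\zeta$, whose state $\tilde x_k$ is replaced at times $T,2T,\dots$ by the nearest point of $\eta\mathbb Z^n\cap[-L,L]^n$.

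Stability gives $\mathbb E\|x_k\|^2\lesssim1$. Hence $\|x_{jT}\|\le L/2$ for all $j\le K$, with probability $1-O(\epsilon^2)$. On this event, induction on $j$ shows that the accumulated state error is $O(K\eta)$, the states being rounded lie inside the box, and each rounding error is $O(\eta)$. By stability again,

$$
\Big(\sum_k\|x_k-\tilde x_k\|^2\Big)^{1/2}\lesssim K\eta=\epsilon.
$$

Given $(w,\zeta)$, the two output records are Gaussian with the same covariance $I_N\otimes\Sigma_\nu\succ0$. The total variation distance between the two records is therefore $O(\epsilon)$. Fix $\epsilon$ so that it is at most $1/16$ for every $\theta$.

*Step 3: indistinguishability.* A machine reading the blocks (2) can simulate the rounded plant and run the identifier without knowing $\theta$. It takes $\nu$ from its seed and uses the same $\nu$ in every pass. Between blocks it keeps the identifier's state and one grid point, which takes $S+O(\log K)$ bits.

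By Theorem 1, the Fisher information $I(\theta)$ of the estimate is $O(KP(S+\log K))$. It is also at most that of $(w,\zeta)$, which is $O(N)$. Thus

$$
I(\theta)\lesssim\Lambda:=K\min\{T,\ P(S+\log K)\}.
$$

The laws of the estimate at $\theta=1$ and $\theta=1+h$ are within total variation distance $\frac12\int_1^{1+h}\sqrt{I(\theta)}\,d\theta$. This is at most $1/8$ when $h=c'\Lambda^{-1/2}\le h_0$ and $c'$ is small. For the unrounded plants, the distance is at most $1/4$.

*Step 4: separation.* Between $\theta=1$ and $\theta=1+h$, the quantities $G$, $\Sigma_\tau$ and $\Xi^0$ change by

$$
(\theta^{-2}-1)G,\qquad(1-\theta^2)I,\qquad(1-\theta^{-2})\sum_{k\ge0}CA^kB(CA^kB)^T.
$$

Each change has norm $\gtrsim h$. For each quantity, at one of the two values of $\theta$, the error is at least half the change with probability at least $3/8$.

By the law of large numbers, $\theta w$ satisfies (1) with probability at least $7/8$ once $T\ge T_0$. Hence some fixed input satisfying (1) gives error probability at least $1/4$. ∎

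Theorems 2 and 3 solve Problem 1.

**Corollary 1.** Under Assumptions 1–3, for $T\ge T_0$ and $S\ge c_0\log N$,

$$
\boxed{\ \mathcal R\asymp\frac1N\max\Big\{1,\frac T{PS}\Big\}.\ }
$$

**Remark 3** (frequency selection). Suppose a one-pass implementation of [1] stores $O(q)$ words of $O(\log N)$ bits. Under the conditions of Theorem 3, its worst-case mean-square error is $\gtrsim T/(Nq\log N)$, even if the frequencies are chosen from the data. This does not conflict with the experiment in [1], which concerns one chirp input.

### 5.3. Dependence on the Number of Channels

Because Theorem 1 is dimension-free, it also shows that full accuracy for $\Sigma_\tau$ in one pass takes of the order of one bit per scalar input sample of a period.

**Theorem 4.** Suppose only $u_k^{\rm m}$ is recorded, $u$ is an arbitrary $T$-periodic signal, and $0\preceq\Sigma_\tau\preceq I$. Let $K\ge2$, $N\ge m$ and $S\ge c_1m^2\log N$. Then, over $(P,S)$-identifiers,

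$$
\inf\sup\ \frac1{m^2}\mathbb E\|\hat\Sigma_\tau-\Sigma_\tau\|_F^2\asymp\frac1N\max\Big\{1,\frac{mT}{PS}\Big\}.
$$

Here $c_1$ and all implied constants are absolute.

*Proof.* The upper bound follows from Lemma 2(ii) and Remark 2.

For the lower bound, let $X$ be symmetric with $\|X\|\le1/4$, parametrized by its $d=m(m+1)/2$ upper entries. With $w$ as before, take

$$
u_k=(\tfrac12I+X)w_k,\qquad\Sigma_\tau(X)=I-(\tfrac12I+X)^2.
$$

This is model (2) with $\|a\|\le3/4$. Since $\|\Sigma_\tau(X)-\Sigma_\tau(X')\|_F\ge\frac12\|X-X'\|_F$, it suffices to bound the risk for $X$.

Theorem 1 and the Fisher information of the full data bound the information in direction $V$ by $O(\min\{KPS\|V\|^2,\ N\|V\|_F^2\})$. A symmetric matrix with independent sign or standard Gaussian entries has $\mathbb E\|V\|^2\lesssim m$ [16]. Averaging over sign matrices shows that the information matrix $\mathcal I$ satisfies

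$$
\operatorname{tr}\mathcal I\lesssim m\min\{KPS,\ mN\}.
$$

For a compactly supported prior density $\pi$ with Lipschitz square root, the van Trees inequality [17] bounds the Bayes risk below by

$$
\frac{d^2}{\mathbb E_\pi\operatorname{tr}\mathcal I+4\int\|\nabla\sqrt\pi\|^2}.
$$

Let $\psi^2$ be the density of independent $\mathcal N(0,\epsilon/m)$ entries, where the absolute constant $\epsilon$ is chosen so that $\|X\|\le1/8$ with probability at least $1/2$. Take $\sqrt\pi$ proportional to $\psi\cdot\min\{1,(2-8\|X\|)_+\}$. Then $\int\|\nabla\sqrt\pi\|^2\lesssim1+dm\lesssim m^3$.

The hypotheses give $m^2\lesssim\min\{KPS,mN\}$. The risk is therefore $\gtrsim m^3/\min\{KPS,mN\}$, and division by $m^2$ completes the proof. ∎

## 6. Example

No simulations are reported, but a scalar example shows the mechanism. Take $A=1/2$, $C=1$, $D=0$, $\Sigma_\nu=1$, and let one period of the input be Gaussian white noise.

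| | $B$ | $\operatorname{var}u_k$ | $\Sigma_\tau$ | $\Sigma_\omega$ |
|---|---|---|---|---|
| Model I | $1$ | $1$ | $1$ | $1$ |
| Model II | $2/3$ | $3/2$ | $1/2$ | $4/3$ |

In both models, $(u_k^{\rm m};Bu_k+\omega_k)$ is white within a period and has covariance $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. The first period of the record thus has the same law under both, although the gains differ. The covariance of $u_k^{\rm m}$ and $u_{k+T}^{\rm m}$ separates them: it is $1$ in Model I and $3/2$ in Model II. Using it requires carrying information for $T$ steps.

## 7. Conclusion

Under Assumptions 1–3, for long periods and at least logarithmic memory, the worst-case mean-square error of periodic EIV identification has order $N^{-1}\max\{1,T/(PS)\}$. The rate $1/N$ is attainable exactly when $PS$ is at least of order $T$. This requirement disappears if the input noise covariance is known.

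The lower bound uses periodic Gaussian white noise, and is not asserted for narrower input classes such as binary signals or chirps. The tradeoff for those classes, and the exact constants, remain open.

## Appendix A. Proof of Lemma 1

*The Hessian.* Index array entries by $c$. For $\eta>0$, put $\varrho_c=(|x_c|^2+\eta)^{1/2}$ and $\Phi(x)=\Psi(\varrho)$, where $\Psi=\|\cdot\|_{(\kappa)}^\kappa$ on the positive orthant.

In the variables $\varrho_c^{\kappa'}$, the function $\Psi$ is a mixed norm raised to the power $\kappa/\kappa'\ge1$, so it is convex. In the variables $\varrho_c^\kappa$, it is composed of sums and $\ell^{\kappa'/\kappa}$ quasi-norms, so it is concave. With $g_c=\partial_c\Psi/\varrho_c\ge0$, the chain rule gives

$$
(\kappa'-1)\sum_cg_ch_c^2\le D^2\Psi[h,h]\le(\kappa-1)\sum_cg_ch_c^2.
$$

Let $Q(v)=D^2\Phi(x)[v,v]$, with derivatives taken over the reals. Write $v_c=e^{\mathrm j\arg x_c}(h_c+\mathrm jk_c)$ and $\lambda_c=|x_c|/\varrho_c$. Then

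$$
Q(v)=D^2\Psi[\lambda h,\lambda h]+\sum_cg_c\big((1-\lambda_c^2)h_c^2+k_c^2\big).
$$

Since $\kappa'-1\le1\le\kappa-1$,

$$
\sum_cg_c\big((\kappa'-1)h_c^2+k_c^2\big)\le Q(v)\le\sum_cg_c\big((\kappa-1)h_c^2+k_c^2\big).
$$

Multiplication by $\mathrm j$ exchanges $h_c^2$ and $k_c^2$, and $(\kappa-1)(\kappa'-1)=1$. Hence $0\le Q(\mathrm jv)\le(\kappa-1)Q(v)$.

For a real matrix $b$ and arrays $v^i$, positivity of $Q$ gives $\sum_lQ(\sum_ib_{il}v^i)\le\|b\|^2\sum_iQ(v^i)$. Apply this to $\operatorname{Re}a$ and $\operatorname{Im}a$, and use the triangle inequality for the seminorm $(\sum_lQ)^{1/2}$. The hypothesis on $a$ yields

$$
\sum_lQ\Big(\sum_ia_{il}v^i\Big)\le\sum_iQ(v^i). \tag{A.1}
$$

*The flow.* For $s,t\in[0,1]$, define

$$
U(x,y,s,t)=\mathbb E_{w',\xi'}\,f\big(a(x+\mathrm j\sqrt s\,w')+y+\sqrt{1-t}\,\xi'\big),
$$

$$
J(s,t)=\mathbb E\,\Phi\big(U(\sqrt s\,w,\sqrt t\,\xi,s,t)\big).
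$$

The polynomial $U$ satisfies $\partial_sU=-\frac12\Delta_xU$ and $\partial_tU=-\frac12\Delta_yU$. The derivatives of $\Phi$ grow at most polynomially, so differentiation under the expectation is allowed. The terms containing first derivatives of $\Phi$ cancel, leaving

$$
\partial_sJ=\tfrac12\mathbb E\sum_lQ(\partial_{x_l}U),\qquad\partial_tJ=\tfrac12\mathbb E\sum_iQ(\partial_{y_i}U),
$$

with the Hessian taken at $U$. Since $\partial_{x_l}U=\sum_ia_{il}\partial_{y_i}U$, inequality (A.1) shows that $J(1-t,t)$ is nondecreasing. Thus

$$
\mathbb E\Phi(\Gamma_af(w))=J(1,0)\le J(0,1)=\mathbb E\Phi(f(\xi)).
$$

Letting $\eta\to0$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

(i) By compactness, $\|A^k\|\lesssim\rho^k$ on $\mathcal M$ for some $\rho<1$. Write $s_k^{\rm m}=s_k+h_k+e_k$, where $s_k$ is the periodic steady state, $h_k$ is the deterministic transient, and $e_k$ is the Gaussian noise response from zero initial state.

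By (1), the energy of $s_k$ over a period is $O(T)$, and $\|h_k\|\lesssim\sqrt T\rho^k$. Hence $\sum_{k\ge T-4n}\|h_k\|^2\lesssim1$. The covariance matrix of $(e_0;\dots;e_{N-1})$ has bounded spectral norm.

Before rounding, $\hat R(l)$ splits into the following terms.

- The $s$–$s$ term equals the integral in (7), because the sum covers whole periods.
- The terms containing $h$ have mean square $O(1/N)$ by Cauchy–Schwarz.
- The $s$–$e$ terms are centred and have variance $O(N^{-2}\sum_k\|s_k\|^2)=O(1/N)$.
- The $e$–$e$ term is a Gaussian quadratic form with variance $O(1/N)$. Its mean is within $O(1/N)$ of $\operatorname{diag}(\delta_{l0}\Sigma_\tau,\Xi^l)$, since the covariances converge geometrically.

Finally, $\sum_k\mathbb E\|s_k^{\rm m}\|^2\lesssim N$. Markov's inequality gives $\Pr(\mathcal E^c)\lesssim1/N$, and on $\mathcal E$ rounding changes $\hat R(l)$ by a term of mean square $O(N^{-2})$.

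(ii) Periodicity and conditional independence give

$$
\mathbb Eg_i=e^{-(\Sigma_\tau)_{ii}},\qquad\mathbb E(g_ig_h)=e^{-(\Sigma_\tau)_{ii}-(\Sigma_\tau)_{hh}-2(\Sigma_\tau)_{ih}}\quad(i\ne h).
$$

Each counter sums $W\lfloor K/2\rfloor$ independent terms bounded by 4. Their means lie in $[e^{-2\bar\sigma},1]$. Clipping to this interval cannot increase the error, and the logarithm is Lipschitz on it. ∎

## Appendix C. Proof of Lemma 3

Mark the second model and measure by primes, and put $\vartheta=\mu-\mu'$. The moment vectors give $\Sigma_\tau-\Sigma_\tau'=O(\varepsilon)$, and then

$$
\int z^l\,d\vartheta=O(\varepsilon),\qquad\int z^l(G\,d\mu-G'\,d\mu')=O(\varepsilon),\qquad|l|\le4n. \tag{C.1}
$$

*Transfer function.* Let $\chi,\chi'$ be the characteristic polynomials of $A,A'$. Then $E=\chi\chi'(G-G')=\sum_{l=0}^{2n}E_lz^l$ is a matrix polynomial, and

$$
E\,d\mu=\chi\chi'(G\,d\mu-G'\,d\mu')-\chi\chi'G'\,d\vartheta.
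$$

Both $\chi\chi'$ and $\chi\chi'G'$ are polynomials of degree at most $2n$ with bounded coefficients. By (C.1), $\int z^{-l}E\,d\mu=O(\varepsilon)$ for $0\le l\le2n$. Condition (1) then gives

$$
\alpha\sum_l\|E_l\|_F^2\le\operatorname{tr}\int E\,d\mu\,E^H\lesssim\varepsilon\Big(\sum_l\|E_l\|_F^2\Big)^{1/2}.
$$

Since $|\chi\chi'|\gtrsim1$ on the unit circle, $\|G-G'\|_\infty\lesssim\varepsilon$. As $\mu'$ has bounded mass, (C.1) now implies

$$
\int z^lG\,d\vartheta=O(\varepsilon),\qquad|l|\le4n. \tag{C.2}
$$

*Noise autocovariances.* The polynomials $\chi(z)$ and $z^n\chi(1/z)$ have no common root. Hence there are polynomials $\varphi,\psi$ of degree less than $n$ with $z^n\varphi\bar\chi+\psi\chi=1$ on the unit circle. Their coefficients solve a nonsingular Sylvester system, so they are bounded on $\mathcal M$. Consequently,

$$
G\,d\vartheta\,G^H=z^n\varphi\,G\,d\vartheta\,(\chi G)^H+\psi\,(\chi G)\,d\vartheta\,G^H.
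$$

Here $\chi G$ is a polynomial of degree at most $n$. By (C.2) and its adjoint, $\int z^lG\,d\vartheta\,G^H=O(\varepsilon)$ for $0\le l\le2n$. Combining this with the bound on $G-G'$ and the lower right block of (7) gives $\Xi^l-\Xi'^{\,l}=O(\varepsilon)$ for $0\le l\le2n$.

For $l\ge1$, this difference obeys the linear recursion with characteristic polynomial $\chi\chi'$. The corresponding companion matrices form a compact set of Schur matrices, so their powers are uniformly bounded. The estimate therefore extends to every $l$. ∎

## References

[1] J. You, C. Huang, H. Zhang, Combined invariant subspace & frequency-domain subspace method for identification of discrete-time MIMO linear systems, *Systems & Control Letters* (2023) 105641; arXiv:2312.07298.

[2] O. Reiersøl, Identifiability of a linear relation between variables which are subject to error, *Econometrica* 18 (1950).

[3] T. Söderström, Errors-in-variables methods in system identification, *Automatica* 43 (2007).

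[4] J. Schoukens, R. Pintelon, G. Vandersteen, P. Guillaume, Frequency-domain system identification using non-parametric noise models estimated from a small number of data sets, *Automatica* 33 (1997).

[5] T. Söderström, M. Hong, Identification of dynamic errors-in-variables systems with periodic data, *IFAC World Congress* (2005).

[6] P. Jain, S. S. Kowshik, D. Nagaraj, P. Netrapalli, Streaming linear system identification with reverse experience replay, arXiv:2103.05896.

[7] V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, arXiv:1904.08544.

[8] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, arXiv:1901.09100.

[9] L. P. Barnes, Y. Han, A. Özgür, Lower bounds for learning distributions under communication constraints via Fisher information, *Journal of Machine Learning Research* 21 (2020).

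[10] S. Janson, On complex hypercontractivity, *Journal of Functional Analysis* 151 (1997).

[11] P. Ivanisvili, P. Kalantzopoulos, (P,Q) complex hypercontractivity, arXiv:2407.18053.

[12] On the optimal angle of dimension-free analyticity for vector-valued Ornstein–Uhlenbeck semigroups, arXiv:2612.18724.

[13] K. R. Sahasranand, H. Tyagi, Communication complexity of distributed high dimensional correlation testing, arXiv:2005.10571.

[14] G. Glaeser, Racine carrée d'une fonction différentiable, *Annales de l'Institut Fourier* 13 (1963).

[15] M. Raginsky, S. Lazebnik, Locality-sensitive binary codes from shift-invariant kernels, *NIPS* (2009).

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Section 4.4.

[17] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).
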